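\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\inst}[2]{{#1}_{\downarrow #2}}
\newcommand{\disj}[1]{{#1}^{\star}_{\vee}}
\newcommand{\pt}[2]{\langle #1,#2\rangle}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\Der}{\mathrm{Der}}
\newcommand{\SAT}{\mathrm{SAT}}

\title{Presburger Guards with\\ Instantiation Sets of Prescribed Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Echenim and Peltier's nested combination of instantiation schemes needs a
\emph{base-complete} procedure for the theory of indices. This paper shows
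that base-completeness places almost no limit on the cost of instantiation.
Let $f(n)=\Omega(n^{1+\varepsilon})$ with $\varepsilon>0$, where $f(n)/n$ is
nondecreasing and $f$ can be approximated in time $f(n)^{o(1)}$. We add one
binary Presburger guard to the order guards of the array property fragment so
that a base-complete procedure exists (over terms with division and
conditionals) and the optimal number of instantiation terms for $n$ ground
bounds is $f(n)$, up to constant factors in value and argument. Such
extensions are decidable but arbitrarily complex, and recognizing them is
$\Pi^0_2$-hard. For guards built from difference constraints and congruences,
the optimal number is $O(n)$ unless it becomes infinite.
\end{abstract}

\section{Introduction}

Many decision procedures for quantified formul{\ae} replace the variables by
finitely many ground terms and pass the result to a ground solver. The array
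property fragment \cite{BMS} is the standard example. It contains
formul{\ae} such as
\[
\forall i,j,\ a\le i\wedge i\le j\wedge j\le b\ \Rightarrow\
\mathrm{select}(t,i)\le\mathrm{select}(t,j),
\]
in which an index variable is compared only with other variables and with
ground \emph{bounds}, here $a$ and $b$. The bounds themselves can serve as
instantiation terms, so $n$ terms are enough for $n$ bounds.

Echenim and Peltier \cite{EP} isolated the property of the indices that makes
this work, and called it \emph{base-completeness}. A base-complete procedure
can be combined with any suitable procedure for the elements. It is therefore
natural to enlarge the class of arithmetic guards as far as base-completeness
allows. Their arithmetic procedure uses $O(n)$ terms for a fixed modulus, and
they suggest that finer strategies could avoid most of the resulting
instances. This raises three questions. How many terms can a fixed
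base-complete class of arithmetic guards require? Can a finer strategy always
do much better? Can base-completeness be tested?

In this paper we answer these questions with one construction. It adds to the
order guards a single binary relation $R$, definable in Presburger arithmetic.
Write $N_R(n)$ for the least number of terms that suffices for every choice of
$n$ bounds. We show that $N_R$ can be made equivalent to any sufficiently
regular and efficiently computable function that grows at least as fast as
some $n^{1+\varepsilon}$ (Theorem~\ref{thm:main}). The rates $n^{1.01}$,
$n^{\sqrt2}$, $2^n$ and a tower of $n$ twos all occur. Two variables are
needed: for unary guards, and for guards of any arity built from difference
constraints and congruences, a finite growth function is linear
(Theorem~\ref{thm:diff}).

The other two questions have negative answers. Every computable function is a
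lower bound, for some base-complete guard, on the number of instances produced
by \emph{any} complete procedure (Theorem~\ref{thm:horn}). The existence of a
base-complete procedure is $\Pi^0_2$-hard (Theorem~\ref{thm:pi2}). On the
other hand, the method of \cite{EP} reaches very far: every decidable language
reduces in polynomial time to a base-complete extension with Boolean arrays
(Theorem~\ref{thm:compl}).

Our upper bounds assume that ground terms may contain conditionals and
division by numerals. The lower bounds hold for any signature of ground terms.

\subsection*{Comparison with Related Work}

Bradley, Manna and Sipma \cite{BMS} prove completeness by projecting all
indices onto a finite set, an argument that we reuse. They also show that
unrestricted Presburger guards lead to undecidability; see \cite{HVWu} for the
case of Boolean arrays. Ge and de Moura \cite{GM} and Horbach, Voigt and
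Weidenbach \cite{HVW} reduce the number of terms for order guards by tracking
argument positions. Habermehl, Iosif and Vojnar \cite{HIV} treat difference
and periodicity guards with counter automata, under restrictions on the value
constraints. These works study particular fragments. To our knowledge, the
range of growth rates of base-complete Presburger guards has not been studied,
and no non-elementary example was known.

Several ideas are borrowed. The passage from clauses to homomorphisms is the
canonical query argument of Chandra and Merlin \cite{CM}. Storing counters in
prime exponents goes back to Minsky and Conway \cite{Con}. Controlling a
computation from \emph{every} starting state is the difficulty met by Hooper
\cite{Hoo} and, for database rules, by Gogacz and Marcinkowski \cite{GoM}. As
in \cite{BBKPT}, we restart the computation with growing time limits. Removing
unwanted data by erosion is familiar from cellular automata \cite{Too}. Finally,
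the form of Theorem~\ref{thm:main} follows the theorem of Sapir, Birget and
Rips \cite{SBR}, which realizes powers of running times as Dehn functions of
groups. Our contribution is to force such a process with one arithmetic guard,
and to bound it tightly in terms of the \emph{number} of bounds, whatever their
values.

\subsection*{Organization of the Paper}

Section~\ref{sec:prel} recalls base-completeness and defines the growth
function. Section~\ref{sec:growth} proves the linear bound for difference
guards and the main theorem. Section~\ref{sec:appl} derives the consequences
for recognition, instantiation and complexity. Section~\ref{sec:disc} lists
what remains open.

\section{Preliminaries}\label{sec:prel}

\subsection{Syntax and Semantics}

\emph{Definable} means definable in $(\Z,+,\le,0,1)$. Ground terms are built
from binary numerals and uninterpreted integer constants, using $+$, $-$,
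multiplication and integer division by numerals, and conditionals with
quantifier-free tests. An interpretation assigns integers to the uninterpreted
constants.

We use the following standard facts (see, e.g., \cite{Haa}). Presburger
arithmetic is decidable and has effective quantifier elimination once
congruences are added. Quantifier-free satisfiability is in NP, also with
uninterpreted predicates. If $\forall\bar c\,\exists\bar v\,\psi$ is true,
then terms in $\bar c$ denoting witnesses can be computed. Indeed, the least
witness in a definable well-order is a definable function of $\bar c$, hence
piecewise affine.

\begin{definition}
A \emph{guard} is a definable relation on $\Z$. For a finite set $\Gamma$ of
guards, the specification $\B_\Gamma$ consists of the above interpretations
and of the clause sets whose non-ground literals have the forms
\[
x\not\le y,\qquad x\not\le t,\qquad t\not\le x,\qquad
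\neg R(x_1,\dots,x_r)\quad(R\in\Gamma).
\]
Here $x,y,x_i$ are variables and $t$ is a ground term, called a \emph{bound}.
A clause set may be infinite, but has finitely many bounds.
\end{definition}

We write $R$ for $\{R\}$. By $\SAT(\Gamma)$ we denote the satisfiability
problem for finite clause sets that may also contain literals $P(x)$ and
$\neg P(x)$, with $P$ an uninterpreted unary predicate. In the terminology of
\cite{EP}, this is the hierarchic expansion of Boolean arrays over
$\B_\Gamma$.

\subsection{Instantiation Procedures}

Let $\inst SG$ be the set of instances of clauses of $S$ in which all
variables are replaced by terms of $G$. Let $\disj S$ be the set of finite
disjunctions of clauses $C\sigma$, where $C\in S$ and $\sigma$ maps variables
to variables.

\begin{definition}[{\cite[Section 3.2.2]{EP}}]\label{def:bc}
A \emph{base-complete procedure} assigns to every clause set $S$ a finite set
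$G_S$ of ground terms such that:
\begin{enumerate}
\item $S$ and $\inst S{G_S}$ are equisatisfiable;
\item $S\subseteq S'$ implies $G_S\subseteq G_{S'}$;
\item $G_{\disj S}\subseteq G_S$.
\end{enumerate}
We call $\Gamma$ \emph{base-complete} if $\B_\Gamma$ has such a procedure.
\end{definition}

A finite set $G$ of ground terms \emph{suffices} for a set $H$ of ground terms
if $S$ and $\inst SG$ are equisatisfiable for every $S$ in $\B_\Gamma$ whose
bounds are in $H$. The size of such sets has a purely combinatorial
description.

\begin{definition}
A \emph{$\Gamma$-map} is a nondecreasing function $\varphi:\Z\to\Z$ such that
$\bar a\in R$ implies $\varphi(\bar a)\in R$, for all $R\in\Gamma$. For finite
$C\subseteq\Z$, let $\nu_\Gamma(C)\in\N\cup\{\infty\}$ be the least number of
values of a $\Gamma$-map that fixes every element of $C$. The \emph{growth
function} of $\Gamma$ is
\[
N_\Gamma(n)=\sup\{\nu_\Gamma(C)\mid |C|\le n\}\qquad(n\ge1).
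\]
\end{definition}

\begin{proposition}\label{prop:N}\leavevmode
\begin{enumerate}
\item Let $C$ be a finite set of numerals. Every set that suffices for $C$ has
at least $\nu_\Gamma(C)$ elements. Moreover, there is a finite clause set
$S_C$ with bounds $C$ such that $|G_{S_C}|\ge\nu_\Gamma(C)$ for every
base-complete procedure.
\item If $N_\Gamma(n)\le k<\infty$, then for every set $H$ of at most $n$
ground terms one can compute a set of at most $k$ terms that suffices for $H$.
\item If $N_\Gamma$ is finite everywhere, then it is computable and
$\B_\Gamma$ has a computable base-complete procedure, which uses at most
$2^nN_\Gamma(n)$ terms for $n\ge1$ bounds.
\end{enumerate}
\end{proposition}

\begin{proof}
1. For a finite $A\supseteq C$, form a clause $E_A$ with one variable $x_a$
for each $a\in A$. Its literals are $x_a\not\le x_b$ for $a\le b$, the
literals $\neg R(x_{a_1},\dots,x_{a_r})$ for $\bar a\in R\cap A^r$, and
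$x_c\not\le c$ and $c\not\le x_c$ for $c\in C$. The assignment $x_a\mapsto a$
falsifies $E_A$. So if $G$ suffices for $C$, then $\inst{\{E_A\}}G$ is
unsatisfiable.

Fix an interpretation and let $V$ be the set of values of $G$. A false
instance of $E_A$ is a map $A\to V$ that fixes $C$ and preserves the order and
the guards. As $V$ is finite, K\"onig's lemma for the sets $A=[-j,j]$ gives a
$\Gamma$-map into $V$ that fixes $C$. Hence $|G|\ge\nu_\Gamma(C)$.

Let $S_C$ consist of the unit clauses $x\not\le y$, $\neg R(x_1,\dots,x_r)$,
$x\not\le c$ and $c\not\le x$, for $R\in\Gamma$ and $c\in C$. Then
$E_A\in\disj{(S_C)}$, so $G_{\{E_A\}}\subseteq G_{S_C}$ by Conditions 2 and 3.
The same argument therefore applies to $G=G_{S_C}$.

2. A nondecreasing map with at most $k$ values is given by breakpoints
$p_1\le\dots\le p_{k-1}$ and values $v_1\le\dots\le v_k$. It preserves $R$ iff,
whenever a product of $r$ of its intervals meets $R$, the corresponding tuple
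of values is in $R$. These conditions are substitution instances of finitely
many formul{\ae}, whose quantifiers we eliminate once. We get a
quantifier-free formula
\[
\psi_{n,k}(\bar c,\bar p,\bar v),
\]
of size polynomial in $n+k$, stating that $\bar p,\bar v$ describe a
$\Gamma$-map that fixes $c_1,\dots,c_n$. Thus $N_\Gamma(n)\le k$ iff
$\forall\bar c\,\exists\bar p\,\bar v\,\psi_{n,k}$.

Substitute the terms of $H$ for $\bar c$, padding with $0$, and let $G(H)$
consist of the witness terms for $\bar v$. Take any interpretation, and let
$\varphi$ be the map described by the witnesses. A clause with bounds in $H$
that is false at $\bar a$ is also false at $\varphi(\bar a)$, which is a tuple
of values of $G(H)$. So $G(H)$ suffices for $H$.

3. The sentences above are decidable, so $N_\Gamma$ is computable. Let $G_S$
be the union of the sets $G(H)$ over all sets $H$ of bounds of $S$, each listed
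in a fixed order and treated with the least $n$ and $k$. Condition 1 follows
from Item 2. Conditions 2 and 3 hold because $G_S$ depends only on the set of
bounds, and does so monotonically.
\end{proof}

By Items 1 and 2, $N_\Gamma(n)$ is exactly the worst-case size of a smallest
sufficient set for $n$ bounds.

\subsection{Examples}

\begin{example}\label{ex:free}
For the guard $y=2x$, a map that fixes $1$ fixes all powers of $2$, so this
guard is not base-complete. Now let $R(x,y)$ be ``$x$ is even or $y=2x$''.
Add $c-1$, $c+1$ and $2c$ to $C$ for each odd $c\in C$, and round every
integer down to the resulting set (or up to its minimum). A point that moves
is sent to an even number, where $R$ imposes nothing. Hence $N_R(n)\le4n$.
\end{example}

\begin{example}
Let $\Gamma$ consist of the unary guards ``even'' and ``odd''. A nondecreasing
map with finitely many values is eventually constant, so it cannot preserve
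both. Thus $\nu_\Gamma(\emptyset)=\infty$ and $\Gamma$ is not base-complete.
The arithmetic specification in Section 4.1.1 of the arXiv version of
\cite{EP} allows these guards together with $x\le y$. Its base-completeness
theorem therefore does not hold as stated; the proof given there omits the
literals $x\not\le y$. We do not use that theorem.
\end{example}

\section{Growth of Instantiation Sets}\label{sec:growth}

\subsection{Difference Guards}

A \emph{difference guard} is a Boolean combination of atoms $x-y\le a$,
$x\le a$ and $x\equiv a\pmod q$, where $a$ and $q$ are numerals. By quantifier
elimination, every unary guard is a difference guard.

\begin{theorem}\label{thm:diff}
For every finite set $\Gamma$ of difference guards there is an $n_0$ such that
$N_\Gamma(n)\le(n+2)\,N_\Gamma(n_0)$ for all $n$.
\end{theorem}

\begin{proof}
Let $r$ bound the arities. Let $q$ be a positive common multiple of the moduli
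such that $|a|\le q$ in all inequalities. Put $B=2qr$ and $n_0=3(2B+1)$, and
assume $N_\Gamma(n_0)<\infty$.

If $|C|\le n$, the points of $C\cup\{0\}$ cut $\Z$ into at most $n+2$ closed
intervals. Let $J$ be one of them, and let $E$ consist of $0$ and the finite
endpoints of $J$. Choose a $\Gamma$-map $\varphi$ with at most $N_\Gamma(n_0)$
values that fixes all points within distance $B$ of $E$. Then
$\varphi(J)\subseteq J$. Let $\varphi_J$ equal $\varphi$ on $J$ and the
identity elsewhere. It is enough to show that $\varphi_J$ preserves the
guards, since the composition of all the $\varphi_J$ then gives the bound.

Let $\bar a\in R\in\Gamma$. Consider a component of $\Z\setminus E$ disjoint
from $J$, and list in order the entries of $\bar a$ in it and the adjacent
points of $E$. Call a difference of consecutive members \emph{long} if it
exceeds $2q$. Keeping $E$ in place, decrease every long difference by a
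multiple of $q$ until it lies in $(q,2q]$. In a bounded component, exempt one
long difference, if there is any, and let it absorb the change. Doing this in
each such component gives a tuple $\bar a'$. Its entries outside $J$ are within
distance $B$ of $E$, and hence are fixed by $\varphi$.

The operation preserves order and residues modulo $q$. The distance from an
entry outside $J$ to another such entry, to $0$, or to any point of $J$ is
either unchanged, or greater than $q$ both before and after. So $\bar a$ and
$\bar a'$ satisfy the same atoms, and so do $\varphi_J(\bar a)$ and
$\varphi(\bar a')$. Therefore $\bar a'$, $\varphi(\bar a')$ and
$\varphi_J(\bar a)$ are in $R$.
\end{proof}

\subsection{General Binary Guards}

Write $f\asymp g$ if there is a positive integer $c$ such that
$f(n)\le c\,g(cn)$ and $g(n)\le c\,f(cn)$ for all $n\ge1$. For nondecreasing
functions with $f(2n)=O(f(n))$, this means $g=\Theta(f)$.

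\begin{definition}
A function $f$ from the positive integers to the reals $\ge1$ is
\emph{admissible} if:
\begin{enumerate}
\item $f(n)/n$ is nondecreasing;
\item $f(n)=\Omega(n^{1+\varepsilon})$ for some $\varepsilon>0$;
\item an integer within a factor $2$ of $f(n)$ can be computed in time
$f(n)^{o(1)}$, with input and output in binary.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
For every admissible $f$ there is a base-complete binary guard $R$ such that
$N_R\asymp f$.
\end{theorem}

Some effectivity assumption is unavoidable, since a finite growth function is
computable.

\subsection{Construction}

We first reduce the theorem to a question on closure under arithmetic rules.
We then give rules that simulate a Turing machine, and bound what they generate
from arbitrary data.

\subsubsection{Rule Systems}

\begin{definition}
A \emph{rule} $\rho$ is a nonempty tuple $(g_{\rho,1},\dots,g_{\rho,r_\rho})$
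of definable partial functions on $\Z$. It \emph{derives} $u$ from the
premises $u_1,\dots,u_{r_\rho}$ if $g_{\rho,a}(u_a)=u$ for all $a$. For a
finite nonempty set $\Pi$ of rules, $\cl(C)$ is the least superset of $C$
closed under $\Pi$, and $\gamma_\Pi(n)=\sup\{|\cl(C)|\mid|C|\le n\}$.
\end{definition}

\begin{example}
The rule $(u\mapsto3u,\ u\mapsto3u/2)$ derives $3u$ from $u$ and $2u$. The
closure of $\{1,2,\dots,2^{n-1}\}$ is the triangle $\{2^i3^j\mid i+j<n\}$.
Each row is shorter than the previous one, which makes the process stop.
\end{example}

\begin{lemma}\label{lem:compile}
From $\Pi$ one can compute a binary guard $R$ and a constant $c$ such that
$\gamma_\Pi(n)\le N_R(n)\le c\,\gamma_\Pi(n)$ for all $n$. If some finite set
has an infinite closure, then $R$ is not base-complete.
\end{lemma}

\begin{proof}
Number the pairs $(\rho,a)$, $1\le a\le r_\rho$, from $1$ to $p$. Choose $K$
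large enough to place the following distinct offsets in $[1,K-2]$:
\begin{itemize}
\item \emph{relays} $\alpha_1>\dots>\alpha_p$ and \emph{wires}
$\beta_1,\dots,\beta_p>\alpha_1$;
\item for each $\rho$, a \emph{window}
$\zeta_\rho,\zeta_\rho+1,\dots,\zeta_\rho+r_\rho$.
\end{itemize}
The \emph{block} of $u\in\Z$ consists of the points $\pt ue=Ku+e$, $0\le e<K$.
Its \emph{head} is $\hat u=\pt u{\alpha_1}$. We define $R$ by the sets
$R[y]=\{y'\mid R(y,y')\}$:
\begin{align*}
R[\pt u{\zeta_\rho}]&=\{\hat u\},\\
R[\pt u{\alpha_j}]&=\{\pt u{\alpha_{j+1}},\ \pt u{\beta_j}\},\\
R[\pt u{\beta_j}]&=\{\pt{g_{\rho,a}(u)}{\zeta_\rho+b}\mid
0\le b\le r_\rho,\ b\ne a\}.
\end{align*}
In the second line the first element is omitted if $j=p$. In the third,
$(\rho,a)$ is the $j$-th pair, and the set is empty if $g_{\rho,a}(u)$ is
undefined. All other points $y$ are \emph{free}: $R[y]=\Z$. They play the part
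of the even numbers in Example~\ref{ex:free}. The relation $R$ is definable.

\emph{Lower bound.} If an $R$-map $\varphi$ fixes $y$, then it maps $R[y]$
into itself. A relay has at most one successor on each side of it. So if
$\varphi$ fixes a relay, monotonicity makes it fix the successors. Thus fixing
$\hat u$ fixes all wires of $u$.

Suppose that $\rho$ derives $u$ from premises with fixed heads. The successor
sets of the $r_\rho$ corresponding wires have intersection
$\{\pt u{\zeta_\rho}\}$. So this point is fixed, and then so is $\hat u$.
Hence an $R$-map that fixes the heads of $C$ fixes the heads of $\cl(C)$. This
gives the lower bound and, by Proposition~\ref{prop:N}(1), the last claim.

\emph{Upper bound.} Let $1\le|C|\le n$. Let $X$ be the closure of the set of
those $u$ whose block meets $C$. We may assume that $X$ is finite. The
$\rho$-window of a block $u\notin X$ is \emph{touched} if
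$u\in g_{\rho,a}(X)$ for some $a$. At most $p|X|$ windows are touched. As $X$
is closed, each of them has an index $b\in[1,r_\rho]$ with
$u\notin g_{\rho,b}(X)$.

Let $\varphi$ be the identity on the blocks of $X$, and let it send each
touched window to its free point $\pt u{\zeta_\rho+b}$. This defines $\varphi$
on a finite set $Y\supseteq C$. For $y\notin Y$ put $\varphi(y)=\varphi(y')$,
where $y'$ is the greatest element of $Y$ below $y$, or $\min Y$ if there is
none. Then $\varphi$ is nondecreasing and has at most $(K+p)|X|$ values. Both
ends of a block are free, so $\varphi(y)$ is free for every $y$ outside the
blocks of $X$.

It remains to check $\varphi(R[y])\subseteq R[y]$ for $y$ in a block of $X$.
This is immediate unless $y$ is the wire of a pair $(\rho,a)$ that leads to a
touched window. In that case $a\ne b$, so the image of the window belongs to
$R[y]$.
\end{proof}

\subsubsection{Encoding of Tuples}

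Our rules must compare the coordinates of a tuple. Storing each coordinate in
its own prime exponent would not allow this, so we store the level sets of the
tuple instead.

Write $[d]=\{1,\dots,d\}$. Choose distinct primes $p_J$ for the nonempty sets
$J\subseteq[d]$, and put $p_\emptyset=1$. For $z\in\N^d$ and a positive integer
$w$ coprime to these primes, let
\[
\code(w,z)=w\prod_{\ell\ge1}p_{\{j\,\mid\,z_j\ge\ell\}}.
\]

\begin{lemma}\label{lem:code}
The map $\code$ is injective and has a definable range. On codes, the
conditions $z_i>z_j$ and $z_i>0$ are definable, and so is the partial map
$(w,z)\mapsto(w,z+v)$ for each fixed $v\in\Z^d$.
\end{lemma}

\begin{proof}
The coordinate $z_i$ is the sum of the exponents of the $p_J$ with $i\in J$.
A positive integer is a code iff the sets $J$ for which $p_J$ divides it form
a chain. We have $z_i>0$ iff one of these sets contains $i$, and $z_i>z_j$ iff
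one of them contains $i$ but not $j$. Increasing $z_j$ by $1$ multiplies the
code by $p_{J\cup\{j\}}/p_J$, where $J=\{i\mid z_i>z_j\}$. The other
translations are compositions of these maps and their inverses.
\end{proof}

\subsubsection{Simulation of a Machine}

A direct simulation is of no use here. One integer could encode an early stage
of an arbitrarily long run, and $\gamma_\Pi(1)$ would be infinite. We therefore
spread the tape over a $D$-dimensional cube, in such a way that incomplete
cubes shrink. Periodic restarts remove wrong symbols.

Let $M$ be a deterministic Turing machine with one tape, whose cells are
numbered $1,2,\dots$ The head starts on cell $1$. We assume that $M$ stops only
by entering a state $h$ on cell $1$, after which its configuration is repeated
forever. Let $T(m)\in\N\cup\{\infty\}$ be its running time on input $1^m$,
$m\ge1$. We also assume $T(m)\ge2m$. Any machine can be put in this form, at
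the price of a constant factor and $O(m)$ extra steps.

Let $\Sigma$ be the set of cell contents, that is, tape symbols possibly paired
with a state. The next content of a cell is a function $\delta(s,s',s'')$ of
the contents of its left neighbor, itself and its right neighbor. An end
marker stands for the left neighbor of cell $1$.

Fix $D\ge1$. A \emph{fact} consists of a symbol $s\in\Sigma$, a bit $o$, and a
number $\code(w,z)$ where
\[
z=(m,t,\theta,x_1,\dots,x_D),\qquad 1\le m\le t,\quad0\le\theta\le t,\quad
x\in[t]^D.
\]
We identify it with the integer $2|\Sigma|\,\code(w,z)+e$, where
$0\le e<2|\Sigma|$ numbers the pair $(s,o)$. Put $\tau=\theta$ if $o=0$ and
$\tau=t-\theta$ if $o=1$. We call $t$ the \emph{round}, $\tau$ the \emph{row},
$x$ the \emph{position}, and $(w,m,(t+o)\bmod2)$ the \emph{world} of the fact.
Within a world, a fact is determined by $s,t,\tau,x$ and is written
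$s(t,\tau,x)$. Two positions are \emph{neighbors} if they differ by a unit
vector $\pm e_j$.

The system $\Pi(M,D)$ acts within each world as follows.
\begin{description}
\item[Step.] Let $\tau<t$ and $x\in[t]^D$. From facts $s_y(t,\tau,y)$, one for
$y=x$ and one for each neighbor $y$ of $x$ in $[t]^D$, derive
$s(t,\tau+1,x)$, where $s=\delta(s_{x-e_1},s_x,s_{x+e_1})$. The first argument
is the end marker if $x_1=1$, and the last one is blank if $x_1=t$.
\item[Restart.] Let $y\in[t+1]^D$ and $x_j=\min(y_j,t)$ for all $j$. From a
fact $s(t,t,x)$ in which $s$ does not contain $h$, derive $s'(t+1,0,y)$, where
$s'$ is the initial content of cell $y_1$ on input $1^m$.
\end{description}
Distinguish cases according to the symbols, the bit $o$, the faces of the cube
that contain the derived position and, for Restart, the truth of $y_1\le m$.
In each case the tuple $z$ of the conclusion differs from that of each premise
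by a fixed vector. This also holds for Restart: it flips $o$, so $\theta$
either goes from $t$ to $t+1$ or stays $0$. By Lemma~\ref{lem:code},
$\Pi(M,D)$ is a finite set of rules, computable from $M$ and $D$.

A fact $s(t,\tau,x)$ is \emph{genuine} if $s$ is the content of cell $x_1$ at
time $\tau$ in the run on $1^m$. The conclusion of Restart is always genuine.
The conclusion of Step is genuine if its premises at $x$ and $x\pm e_1$ are,
because cell $t+1$ is blank and unvisited before time $t$.

\begin{lemma}\label{lem:lower}
In a world with parameter $m$, let $C_m$ be the set of the $m^D$ genuine facts
of round $m$ and row $0$. All facts of $\cl(C_m)$ are genuine, and $\cl(C_m)$
contains all genuine facts of the rounds $t\le T(m)$. In particular,
$|\cl(C_m)|\ge(T(m)/2)^{D+2}$.
\end{lemma}

\begin{proof}
The rules preserve genuineness. Step fills a round from its complete first
row. If $t<T(m)$, no fact of round $t$ contains $h$, so Restart fills the first
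row of round $t+1$. Since $m\le T(m)/2$, the bound follows by counting the
rounds between $T(m)/2$ and $T(m)$. If $T(m)=\infty$, all rounds are filled.
\end{proof}

\subsubsection{Erosion}

We now bound the closure of an arbitrary set of facts. For $A\subseteq[t]^D$,
let $\partial A$ be the set of points of $A$ that have a neighbor in
$[t]^D\setminus A$.

\begin{proposition}\label{prop:iso}
If $|A|\le(t/2)^D$, then $|A|\le2|A|^{1/D}|\partial A|$.
\end{proposition}

\begin{proof}
Let $A\ne\emptyset$. The Loomis--Whitney inequality \cite{LW} states that
$|A|^{D-1}\le\prod_{j=1}^D l_j$, where $l_j$ is the number of lines of
direction $e_j$ that meet $A$. So $l_j\ge|A|^{1-1/D}$ for some $j$. At most
$|A|/t\le\frac12|A|^{1-1/D}$ of these lines have all their $t$ points in $A$.
Each of the others contains a point of $\partial A$.
\end{proof}

\begin{lemma}\label{lem:upper}
Assume that $M$ halts on all inputs $1^m$. There is a positive integer $c$
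such that, with $U(k)=\max\{T(m)\mid m^D\le ck\}$, the closure of any $k\ge1$
facts of one world has $O(U(k)^{D+2})$ elements. The implied constant depends
only on $M$ and $D$.
\end{lemma}

\begin{proof}
Put
\[
\eta=2^{-D-2},\qquad\kappa=2^{2D+1}+2,\qquad\kappa'=\kappa+2^D+2,\qquad
c=\kappa'\eta^{-D}.
\]
Let $L=U(k)$. Since $T(m)\ge2m$ for all $m$, we have $L^D\ge ck$.

Call the given facts \emph{seeds}, and let $k_t$ be the number of seeds in
round $t$. Let $A_{t,\tau}$ be the set of positions of the facts of the
closure in round $t$ and row $\tau$. Put $b_t=|A_{t,0}|+k_t$ and
$V_t=\sum_\tau|A_{t,\tau}|$. The closure has at most $|\Sigma|\sum_tV_t$
elements.

A point of $A_{t,\tau+1}$ either carries a seed of that row or lies in
$A_{t,\tau}\setminus\partial A_{t,\tau}$. Summing over rows, and using
$\partial A_{t,t}\subseteq A_{t,t}$ for the last one, we get
\begin{equation}\label{eq:in}
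|A_{t,\tau}|\le b_t,\qquad\sum_{\tau=0}^t|\partial A_{t,\tau}|\le b_t,\qquad
|A_{t,t}|\le|A_{t,\tau}|+k_t.
\end{equation}
Restart produces at most $2^D$ positions from each position, so
\begin{equation}\label{eq:next}
b_{t+1}\le2^D|A_{t,t}|+2k_{t+1}.
\end{equation}

\emph{Sparse rounds decay.} Call round $t$ \emph{sparse} if
$b_t\le(\eta t)^D$. In a sparse round, Proposition~\ref{prop:iso} and
\eqref{eq:in} give $V_t\le2b_t^{1+1/D}\le2\eta t\,b_t$. So some row has at
most $2\eta b_t$ positions, and \eqref{eq:in} and \eqref{eq:next} yield
\begin{equation}\label{eq:decay}
b_{t+1}\le b_t/2+2^Dk_t+2k_{t+1}.
\end{equation}
Suppose that a round $t_1$ satisfies
\begin{equation}\label{eq:good}
t_1^D\ge ck\qquad\text{and}\qquad b_{t_1}\le\kappa k.
\end{equation}
By induction using \eqref{eq:decay}, every $t\ge t_1$ satisfies
\[
b_t\le b_{t_1}+\sum_{t_1\le i<t}(2^Dk_i+2k_{i+1})\le\kappa'k\le(\eta t)^D,
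\]
and so is sparse. Summing \eqref{eq:decay} then gives
$\sum_{t\ge t_1}b_t\le2\kappa'k$. Consequently
\[
\sum_{t\ge t_1}V_t\le4(\kappa'k)^{1+1/D}=O(L^{D+1}).
\]
It remains to find such a round $t_1$ early enough. Let $m$ be the parameter
of the world.

\emph{Case $m^D>ck$.} Round $m$ is the first round of the world, so
$b_m\le2k$. Thus $t_1=m$ satisfies \eqref{eq:good}, and we are done.

\emph{Case $m^D\le ck$.} Then $m\le T(m)\le L$. By averaging, some
$t\in[L,2L-1]$ has $k_t+k_{t+1}\le2k/L$. Consider the lines of direction
$e_1$. Each line of $[t+1]^D$ has a \emph{parent} line in $[t]^D$, obtained by
lowering the coordinates equal to $t+1$. A line is the parent of at most
$2^{D-1}$ lines.

Let $\ell$ be a line with no seed in round $t+1$, whose parent has no seed in
round $t$. All facts of round $t$ on the parent are genuine. As $t\ge T(m)$, a
fact in the last row at the first point of the parent contains $h$. Hence the
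first point of $\ell$ is not in $A_{t+1,0}$. By induction, the first $\tau+1$
points of $\ell$ are not in $A_{t+1,\tau}$, for $\tau\le t$. So $\ell$ does not
meet $A_{t+1,t+1}$.

At most $2^{D-1}(k_t+k_{t+1})\le2^Dk/L$ lines remain, each with $t+1\le2L$
points. Therefore $|A_{t+1,t+1}|\le2^{D+1}k$, and \eqref{eq:next} gives
$b_{t+2}\le\kappa k$. So $t_1=t+2$ satisfies \eqref{eq:good}. The earlier
rounds contribute at most $2L(2L+1)(2L)^D=O(L^{D+2})$ to $\sum_tV_t$.
\end{proof}

\subsubsection{Main Proof}

Let $R(M,D)$ be the guard that Lemma~\ref{lem:compile} associates with
$\Pi=\Pi(M,D)$. Different worlds do not interact, and integers that are not
facts take part in no derivation. So if $M$ halts on all inputs,
Lemma~\ref{lem:upper} gives
\begin{equation}\label{eq:sum}
N_{R(M,D)}(n)=O\Bigl(n+\max_{k_1+k_2+\dots\le n}\ \sum_jU(k_j)^{D+2}\Bigr),
\end{equation}
where the $k_j$ are positive. This bound is finite, so $R(M,D)$ is
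base-complete by Proposition~\ref{prop:N}(3).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $D>2/\varepsilon$ and put $g(m)=f(m^D)^{1/(D+2)}$. Since
$(1+\varepsilon)D>D+2$, we have $m\log m=O(g(m))$.

Let $M$ work in three phases. It converts its input to binary by repeated
halving, in $O(m\log m)$ steps. It then computes in binary an integer within a
constant factor of $g(m)$. This takes $f(m^D)^{o(1)}=O(g(m))$ steps, even on
one tape. Finally it counts this integer down to zero, at amortized constant
cost per decrement. Thus $T=\Theta(g)$. Let $R=R(M,D)$.

We have $U(k)^{D+2}=O(f(ck))$. Since $f(n)/n$ is nondecreasing,
$\sum_jf(ck_j)\le f(cn)$ whenever $\sum_jk_j\le n$. So \eqref{eq:sum} gives
$N_R(n)=O(f(cn))$.

Conversely, let $m=\lceil n^{1/D}\rceil$, so that $n\le m^D\le2^Dn$. By
Lemmas~\ref{lem:lower} and~\ref{lem:compile},
\[
f(n)\le f(m^D)=O(T(m)^{D+2})=O(\gamma_\Pi(2^Dn))=O(N_R(2^Dn)).\qedhere
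\]
\end{proof}

\section{Applications}\label{sec:appl}

Throughout this section $D=1$. We write $\Pi$ for $\Pi(M,1)$ and $R$ for
$R(M,1)$. We take the set $C_m$ of Lemma~\ref{lem:lower} in a world with
$w=1$, so that it consists of $m$ integers of $O(m)$ bits.

\subsection{Recognizing Base-Complete Specifications}

\begin{theorem}\label{thm:pi2}
The set of Presburger formul{\ae} $R(x,y)$ that define a base-complete guard
is $\Pi^0_2$-hard. This holds whether or not the procedure is required to be
computable.
\end{theorem}

\begin{proof}
If $M$ halts on all inputs $1^m$, then $\B_R$ has a computable base-complete
procedure, by \eqref{eq:sum} and Proposition~\ref{prop:N}(3). Otherwise some
$\cl(C_m)$ is infinite, and $\B_R$ has no base-complete procedure, by
Lemma~\ref{lem:compile}. Halting on all inputs is $\Pi^0_2$-complete
\cite{Rog}.
\end{proof}

In particular, neither the base-complete guards nor the other guards can be
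recursively enumerated. Every sound effective criterion for base-completeness
misses some binary guard.

\subsection{Arbitrary Instantiation Procedures}

The function $N_R$ measures procedures that look only at the bounds and treat
all variables alike. The next result covers every procedure. Its proof uses
the fact that derivations can be followed with guards.

\begin{lemma}\label{lem:der}
For every rule $\rho\in\Pi$ there is an existentially quantified conjunction
$\Der_\rho(y_1,\dots,y_{r_\rho},y)$ of atoms $R(v,v')$ and $v\le v'$ with the
following property. If $y_a=\hat u_a$ for all $a$, then $\Der_\rho$ holds iff
$y=\hat u$ for some $u$ that $\rho$ derives from $u_1,\dots,u_{r_\rho}$.
\end{lemma}

\begin{proof}
Let $(\rho,a)$ be the $j$-th pair. From $y_a$, take $j-1$ steps of the form
$R(v,v')\wedge v'\le v$, and then one step of the form
$R(v,v')\wedge v\le v'$. This forces the point reached to be the wire
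$y'_a=\pt{u_a}{\beta_j}$. Add the atoms $R(y'_a,z)$ for all $a$. They hold iff
the $g_{\rho,a}(u_a)$ have a common value $u$ and $z=\pt u{\zeta_\rho}$.
Finally add $R(z,y)$.
\end{proof}

An implication with $\Der_\rho$ among its hypotheses is a clause of the
permitted form, the auxiliary variables becoming universal. So is the
statement $P(t)$, written as $x\not\le t\vee t\not\le x\vee P(x)$.

\begin{theorem}\label{thm:horn}
For every computable function $F$ there are a base-complete binary guard $R$
and unsatisfiable instances $H_1,H_2,\dots$ of $\SAT(R)$ such that:
\begin{enumerate}
\item $H_m$ is a set of Horn clauses of size $O(m^2)$, with one uninterpreted
predicate;
\item every unsatisfiable set of ground instances of $H_m$ has at least $F(m)$
elements.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $M$ with $F(m)\le T(m)<\infty$ for all $m$. Let $H_m$ contain
$P(\hat u)$ for $u\in C_m$ and, for each $\rho\in\Pi$, the clause
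\[
\Der_\rho(y_1,\dots,y_{r_\rho},y)\wedge P(y_1)\wedge\dots\wedge
P(y_{r_\rho})\ \Rightarrow\ P(y),
\]
with $P(y)$ replaced by $\bot$ if the symbol derived by $\rho$ contains $h$.
By Lemmas~\ref{lem:lower} and~\ref{lem:der}, $H_m$ is unsatisfiable.

Take an unsatisfiable set of ground instances, and evaluate its terms and
arithmetic literals in any interpretation. The result is an unsatisfiable
propositional Horn set, from which forward chaining derives $\bot$. By
Lemma~\ref{lem:der}, this yields a $\Pi$-derivation from $C_m$ of a fact that
contains $h$. That fact is genuine, so its row is at least $T(m)$. The
derivation thus contains an application of Step for each of the rows
$1,\dots,T(m)$, and these come from distinct instances.
\end{proof}

\subsection{Complexity of Decidable Extensions}

Let $\exp_0(n)=n$ and $\exp_{\ell+1}(n)=2^{\exp_\ell(n)}$. The class
$\ell$-NEXPTIME is nondeterministic time $\exp_\ell(n^{O(1)})$.

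\begin{theorem}\label{thm:compl}\leavevmode
\begin{enumerate}
\item Every decidable language reduces in polynomial time to $\SAT(R)$ for
some base-complete binary guard $R$ such that $\SAT(R)$ is decidable.
\item For every $\ell\ge1$ there is a base-complete binary guard $R$ such that
$\SAT(R)$ is $\ell$-NEXPTIME-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M$ halt on all inputs.

\emph{Upper bound.} Let $S$ have size $s$ and bounds $t_1,\dots,t_n$, and let
$k\ge\max(2,N_R(s))$. With fresh constants $\bar p,\bar v$, consider the ground
formula
\[
\psi_{n,k}(\bar t,\bar p,\bar v)\wedge\inst S{\{v_1,\dots,v_k\}}.
\]
It is satisfiable if $S$ is. Conversely, in a model of it, $\bar p,\bar v$
describe an $R$-map $\varphi$ that fixes the bounds. Replace every predicate
$P$ by $P\circ\varphi$. A clause that is now false at $\bar a$ was false at
$\varphi(\bar a)$ before, which is impossible. So we obtain a model of $S$.
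Hence $\SAT(R)$ is decidable and, given $k$, it is decided in
nondeterministic time $k^{O(s)}$.

\emph{Lower bound.} Let $M'$ be a nondeterministic one-tape machine whose runs
on words of length $m\ge1$ accept or reject in fewer than $T(m)$ steps, the
final configuration being repeated. A \emph{label} records the current content
of a cell of $M'$, its original input symbol, and whether it is cell $1$. The
label of the scanned cell also records the next instruction. Thus the labels
of a cell and its neighbors determine its next label, up to the choice of an
instruction. Take a predicate $P_\lambda$ for each label $\lambda$. For a word
of length $m$, write clauses stating the following.
\begin{itemize}
\item For the fact $u\in C_m$ at position $i$, the head $\hat u$ has a label
that is initial for cell $i$.
\item If $\Der_\rho(y_1,\dots,y_{r_\rho},y)$ holds and the $y_a$ have given
labels, then $y$ has a label that can follow them. For Step this means one
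move of $M'$. For Restart it means an initial label of the same cell, or the
blank label for the added cell.
\item No point has a rejecting label.
\end{itemize}
These clauses are computable in polynomial time.

An accepting run gives a model: label the head of each fact $s(t,\tau,x)$ of
$\cl(C_m)$ as cell $x$ at time $\tau$, and label no other point. Conversely,
in a model we can select, row by row, one label of each fact that follows the
labels selected for its premises. The labels selected in round $T(m)$ describe
a complete run that does not reject. So the language of $M'$ reduces to
$\SAT(R)$.

For Item 1, let $M'$ decide the language, and let $M$ on input $1^m$ run $M'$
on all words of length $m$. For Item 2, choose $M$ with
$\exp_\ell(m)\le T(m)\le\exp_\ell(O(m))$. Hardness follows by padding. By
\eqref{eq:sum} we can take $k=\exp_\ell(O(s))$, and then
$k^{O(s)}\le\exp_\ell(O(s^2))$.
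\end{proof}

\section{Discussion}\label{sec:disc}

Within Presburger arithmetic, base-completeness guarantees termination and
says almost nothing about cost. The linear instantiation sets of the array
property fragment come from the special shape of its guards, as
Theorem~\ref{thm:diff} explains. One further binary guard can produce any
admissible growth rate. An efficient extension of the scheme of \cite{EP} must
therefore rest on more than Definition~\ref{def:bc}. Our guards are large and
built for the purpose, so they do not rule out good strategies for guards met
in practice.

Three questions remain open. First, we do not know which superlinear rates of
the form $n^{1+o(1)}$ occur. Second, the sets of optimal size in
Proposition~\ref{prop:N}(2) need not satisfy the monotonicity condition of
Definition~\ref{def:bc}, which we obtain at the price of a factor $2^n$. This
factor is absorbed by $\asymp$ when $f(n+1)\ge2f(n)$. For slower rates, our
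lower bound applies to base-complete procedures, but we have not matched it
with a monotonic one. Third, the construction relies on congruences, both for
the free points and for the encoding of tuples. It does not settle which rates
occur for linear guards over real indices.

\end{document}
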